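# The Complexity of Optimal Correction of Recognition Algorithms with Refusals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corrector combines the answers 0, 1 and Δ (refusal) of $n$ recognition algorithms. We seek the best corrector for a given control table among those satisfying Zhuravlev's first and second series of constraints. A correct answer earns 1, an error 0, and a refusal a fixed rational $\rho\in[0,1]$. The optimal mean reward can be approached within $\min(\rho,1-\rho)$ in polynomial time. For $0<\rho<1$, approximating it within a small constant multiple of this quantity is NEXP-hard, even for tables with $O(\log n)$ rows.

## INTRODUCTION

Suppose that $n$ recognition algorithms are asked whether an object belongs to a class. Each answers 1, 0 or Δ, and a ternary logic function, the corrector, turns their answers into a single one.

Zhuravlev [11, Chapter IV, § 2] singled out the correctors that it is reasonable to use. His first series of constraints, defining the class $\sigma_1$, says that unanimity is respected and that a definite answer given by no algorithm is not adopted. His second, defining $\sigma_2$, says that an adopted answer stands if further algorithms switch to it. He proposed to work in $\sigma_1\cap\sigma_2$.

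In [11, Chapter V, § 3] he found optimal correctors among all functions, in $\sigma_1$, and among the symmetric functions in $\sigma_1$. Each case needs only a grouping of the rows of the control table. The class $\sigma_2$ does not appear there. We ask what the second series of constraints costs: *how hard is it to find an optimal corrector in $\sigma_1\cap\sigma_2$?*

Without refusals, $\sigma_2$ consists of the monotone Boolean functions. Rows then conflict only in pairs, and the best fit is found in polynomial time [2]. With refusals, consider the requirements

$$f(1,1,\Delta)=\Delta,\qquad f(0,\Delta,\Delta)=0,\qquad f(0,1,0)=1 .$$

Any two are compatible, but together they exclude all three values at the unlisted point $(0,1,\Delta)$. We show that such interactions through unlisted points can express any computation in nondeterministic exponential time (NEXP).

Let a refusal earn a fixed rational reward $\rho$, as in Chow's model [4], and put $\mu=\min(\rho,1-\rho)$. The results are as follows.

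1°. For $0\le\rho\le1$, a corrector within $\mu$ of the optimum can be constructed in polynomial time (Theorem 1). Among symmetric correctors the exact optimum can be found (Theorem 2).

2°. For $0<\rho<1$, the decision form of the problem is NEXP-complete. It remains NEXP-hard with an additive gap $c\mu$, where $c>0$ is an absolute constant, and with only $O(\log n)$ rows (Theorem 10). Hence the error $\mu$ in 1° is the best possible in polynomial time, up to a constant factor. This uses no unproved complexity hypothesis.

3°. Deciding whether a list of values in $\{0,1,\Delta\}$ extends to a function in $\sigma_1\cap\sigma_2$, or in $\sigma_2$, is NEXP-complete (Theorem 9).

The lower bounds concern the worst case over all tables, with no restriction on the algorithms being combined.

The closest earlier work after [11] is Krasnoproshin's construction of an optimal monotone corrector [7]. We know it only from its abstract and so do not compare its monotonicity condition with $\sigma_2$. Later methods of correction are described in [1, 9]. The functions in $\sigma_2$ are also the monotone voting rules for three candidates of Kalai and Mossel [6], so 3° concerns whether observed election outcomes fit any such rule. The idea of hiding an exponential computation in a direct product comes from Willard [10]; see also ten Cate and Dalmau [3]. In their results the relations to be preserved belong to the input. Here the constraint is fixed, and only the rows are at our disposal.

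Chapter I states the problem and treats the easy cases. Chapter II represents correctors by rankings of the three answers and proves an extension theorem. Chapter III simulates inequalities between monotone Boolean functions by rankings and constructs a hard system of such inequalities. Chapter IV derives the lower bounds.

## CHAPTER I. STATEMENT OF THE PROBLEM. CASES SOLVABLE IN POLYNOMIAL TIME

### § 1. Basic Definitions

Put $E=\{0,1,\Delta\}$.

**Definition 1.** A function $f:E^n\to E$ belongs to $\sigma_1$ if it preserves the sets $\{0\}$, $\{1\}$, $\{\Delta\}$, $\{0,\Delta\}$, $\{1,\Delta\}$. It belongs to $\sigma_2$ if $f(z)=\alpha$ implies $f(z')=\alpha$ whenever $z'$ arises from $z$ by changing some coordinates to $\alpha$. Functions in $\sigma_1\cap\sigma_2$ are called *admissible correctors*.

**Definition 2.** A *control table* is a list of $m$ rows $(z,y)\in E^n\times\{0,1\}$, with repetitions allowed. Here $z$ holds the answers of the algorithms for one object and one class, and $y$ is the true answer. The *quality* of $f$ is

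$$\varphi_\rho(f)=\frac{\#\{\text{rows with }f(z)=y\}+\rho\cdot\#\{\text{rows with }f(z)=\Delta\}}{m}.$$

Its maximum over admissible correctors is denoted by $\varphi^*_\rho$.

This is a linear quality functional in the sense of [11, Definition 10].

Whenever $\alpha,\beta\in E$ are distinct, $\gamma$ denotes the third symbol. Let $\le_{\alpha\beta}$ be the coordinatewise order on words induced by $\beta<\gamma<\alpha$, and put $I_\alpha(z)=\{i:z_i=\alpha\}$. Then

$$z\le_{\alpha\beta}z'\iff I_\alpha(z)\subseteq I_\alpha(z')\ \text{ and }\ I_\beta(z)\supseteq I_\beta(z').\tag{1}$$

For $f\in\sigma_2$ we have

$$f(z)=\alpha,\quad z\le_{\alpha\beta}z'\quad\Longrightarrow\quad f(z')\ne\beta.\tag{2}$$

To see this, take the word equal to $\alpha$ on $I_\alpha(z')$, to $\beta$ on $I_\beta(z)\setminus I_\alpha(z')$, and to $\gamma$ elsewhere. It arises from $z$ by changes to $\alpha$, and from $z'$ by changes to $\beta$.

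### § 2. Polynomial Algorithms

The first result adapts the known two-valued argument [2].

**Theorem 1.** *For fixed $\rho\in[0,1]$, an admissible corrector with $\varphi_\rho(f)\ge\varphi^*_\rho-\min(\rho,1-\rho)$ can be constructed, as a circuit, in polynomial time.*

**Proof.** We first maximize $\varphi_0$. Discard the rows in which $y$ does not occur in $z$, since no function in $\sigma_1$ answers them correctly. Join two remaining rows $(z,1)$ and $(z',0)$ if $z\le_{10}z'$. By (2), the correctly answered rows form an independent set of this bipartite graph. Choose a largest independent set by a matching algorithm.

Put $f_0(\Delta,\dots,\Delta)=\Delta$. At any other word let $f_0=1$ if the word contains no 0 or lies above a chosen row $(z,1)$ in the order $\le_{10}$, and let $f_0=0$ otherwise. Then $f_0$ is admissible and answers all chosen rows correctly, so it maximizes $\varphi_0$.

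Let $f_1$ refuse at every word except $0\dots0$ and $1\dots1$, where it follows the unanimous answer. It is admissible and errs only where every admissible corrector errs, so it maximizes $\varphi_1$.

Since $0\le\varphi_\rho-\varphi_0\le\rho$ and $0\le\varphi_1-\varphi_\rho\le1-\rho$, the better of $f_0,f_1$ has the required quality. ∎

**Theorem 2.** *For fixed rational $\rho$, an optimal corrector among the symmetric admissible ones can be found in polynomial time.*

**Proof.** Fix the number $j$ of refusals in the argument. As the number of ones grows, the values of a symmetric $f\in\sigma_2$ form a string $0\dots0\,\Delta\dots\Delta\,1\dots1$. There are $O(n^2)$ such strings. The remaining conditions of $\sigma_2$ relate only the strings for consecutive $j$. Those of $\sigma_1$ concern each string separately, and the quality is a sum over $j$. It remains to find a heaviest path in an acyclic graph with $O(n^3)$ vertices. ∎

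## CHAPTER II. MONOTONE RANKINGS

### § 1. Rankings and Correctors

**Definition 3.** A *monotone ranking* on $\Sigma\subseteq E^N$ assigns to every $z\in\Sigma$ a linear order $\succ_z$ on $E$, so that $\alpha\succ_z\beta$ and $z\le_{\alpha\beta}z'$ imply $\alpha\succ_{z'}\beta$. The first symbol in $\succ_z$ is the *winner* at $z$.

The conditions for $(\alpha,\beta)$ and $(\beta,\alpha)$ are equivalent. It therefore suffices to consider the three *basic pairs* $(1,0)$, $(1,\Delta)$, $(\Delta,0)$.

**Theorem 3.** *A function belongs to $\sigma_2$ if and only if it is the winner of a monotone ranking on $E^N$.*

**Proof.** Changing a coordinate to $\alpha$ moves a word upward in both orders $\le_{\alpha\beta}$. Hence the winner belongs to $\sigma_2$.

Conversely, let $f\in\sigma_2$. For each basic pair put $\alpha\succ_z\beta$ if $f(z_0)=\alpha$ for some $z_0\le_{\alpha\beta}z$, and $\beta\succ_z\alpha$ otherwise. These relations are monotone. By (2), $f(z)$ precedes both other symbols, so $\succ_z$ is a linear order with winner $f(z)$. ∎

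### § 2. Extension from Closed Sets

**Definition 4.** A word $z$ is *$\alpha$-enclosed* by $\Sigma$ if $I_\alpha(s)\subseteq I_\alpha(z)\subseteq I_\alpha(s')$ for some $s,s'\in\Sigma$. The set $\Sigma$ is *closed* if it contains every word that is $\alpha$-enclosed for all three $\alpha$.

**Theorem 4.** *Every monotone ranking on a closed set $\Sigma\subseteq E^N$ extends to a monotone ranking on $E^N$.*

**Proof.** Put $g_\alpha(z)=0$ if $z$ is $\alpha$-enclosed, $g_\alpha(z)=-a_\alpha$ if $I_\alpha(z)$ contains no $I_\alpha(s)$ with $s\in\Sigma$, and $g_\alpha(z)=a_\alpha$ otherwise. Here $a_0=1$, $a_1=2$, $a_\Delta=3$. The score $g_\alpha$ is a nondecreasing function of $I_\alpha(z)$. By (1), $g_\alpha-g_\beta$ is nondecreasing in the order $\le_{\alpha\beta}$.

For a basic pair put $\alpha\succ_z\beta$ in two cases: if $g_\alpha(z)>g_\beta(z)$, or if these scores are equal and $\alpha\succ_s\beta$ for some $s\in\Sigma$ with $s\le_{\alpha\beta}z$. Otherwise put $\beta\succ_z\alpha$.

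These relations are monotone. On $\Sigma$ all scores vanish, and the given ranking is recovered. Outside $\Sigma$ some score is nonzero, so the three scores are not all equal. One of them is then strictly largest or strictly smallest, which excludes a cycle. ∎

**Definition 5.** A *stack* is a set $\Gamma\subseteq\{1,\dots,L\}^3$ of *cells* $(p,q,r)$ such that, for each $p$, the *positions* $(q,r)$ of its cells form a product of two intervals. The cells with a given $p$ form a *layer*.

We identify a cell with the following word, made of three blocks of $L$ two-letter digits:

$$(1\Delta)^p(\Delta0)^{L-p}\;\;(10)^q(0\Delta)^{L-q}\;\;(\Delta1)^r(10)^{L-r}.$$

The block of the basic pair $(\alpha,\beta)$ thus uses the digits $\alpha\gamma$ and $\gamma\beta$.

Denote the truth values of $1\succ0$, $1\succ\Delta$, $\Delta\succ0$ by $P,Q,R$, respectively. Their orders are

$$\le_P:\ 0<\Delta<1,\qquad \le_Q:\ \Delta<0<1,\qquad \le_R:\ 0<1<\Delta .$$

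**Theorem 5.** *For a stack $\Gamma$ and a finite set $X$, the set $\Gamma\times E^X$ is closed. Its monotone rankings are exactly the triples of Boolean functions $P,Q,R$ of $(p,q,r,w)$ such that*

$$Q\wedge R\le P\le Q\vee R,\tag{3}$$

*$P$ is nondecreasing in $p$, $Q$ in $q$, and $R$ in $r$, and each is nondecreasing in $w$ with respect to its own order.*

**Proof.** Condition (3) excludes the two cyclic relations. We have $\gamma\beta\le_{\alpha\beta}\alpha\gamma$, while in the other two orders these digits are incomparable, because $\gamma$ is extreme there. Hence two cells are comparable in $\le_P$ exactly when they agree in $q$ and $r$, and they are then ordered by $p$. The same holds for $\le_Q$ with $q$ and for $\le_R$ with $r$. This gives the description of the rankings.

Let $z$ be enclosed for all three symbols, and consider the block of $(\alpha,\beta)$. Each digit of a cell contains exactly one $\gamma$. The two words enclosing $I_\gamma(z)$ therefore agree in this block, and $z$ has $\gamma$ in the same places. No cell has $\beta$ first or $\alpha$ second in a digit of this block, so neither does $z$. Thus $z$ agrees with the two words in the whole block.

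It follows that $z$ encodes a triple $(p,q,r)$, and that the two words enclosing $I_\Delta(z)$ lie in layer $p$. In the second block $I_\Delta$ strictly decreases with $q$, and in the third it strictly increases with $r$. So $q$ and $r$ lie between the corresponding coordinates of two cells of layer $p$, and $(p,q,r)\in\Gamma$. ∎

### § 3. From Comparisons to Rows

A *comparison* is a requirement $\alpha\succ_z\beta$. A *labelled row* is a requirement $f(z)=\alpha$, with $\alpha\in E$.

**Theorem 6.** *To each comparison $\alpha\succ_z\beta$ on $E^N$ one can assign in polynomial time a row in $E^{N+9}$ with label $\alpha$ and, if $\alpha=\Delta$, an auxiliary row with label $\beta$, so that:*

(a) *if a monotone ranking satisfies a set of comparisons, some admissible corrector agrees with all their rows, including the auxiliary ones;*

(b) *for each $f\in\sigma_2$, some monotone ranking on $E^N$ satisfies every comparison with whose row $f$ agrees;*

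(c) *if $f\in\sigma_2$ agrees with the auxiliary row of $\Delta\succ_z\beta$, its value on the row of this comparison is $\Delta$ or $\beta$.*

**Proof.** Append one coordinate for each of the six ordered pairs $(\alpha,\beta)$, and call $\gamma$ its neutral value. Append three more coordinates, equal to $(0,1,\Delta)$ in all rows.

The row of $\alpha\succ_z\beta$ begins with $z$, has $\beta$ in coordinate $(\alpha,\beta)$, and is neutral in the other five. If $\alpha=\Delta$, the auxiliary row is obtained from it by also putting $\gamma$ in coordinate $(\beta,\gamma)$.

(a) Extend the ranking over the six coordinates one at a time. When coordinate $(\alpha,\beta)$ equals $\gamma$, keep the order. When it equals $\beta$, move $\gamma$ to the last place. When it equals $\alpha$, use $\alpha\succ\beta\succ\gamma$.

At the values $\beta,\gamma,\alpha$ of the new coordinate, the relation $\alpha\succ\beta$ is respectively unchanged, unchanged and true. The relations $\alpha\succ\gamma$ and $\beta\succ\gamma$ are unchanged at $\gamma$ and true elsewhere. So monotonicity is retained. The winner on each row is its label.

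Now let $f$ return the repeated symbol among the last three coordinates if there is one, and the winner otherwise. Then $f\in\sigma_2$. Its value always occurs among its arguments, so $f\in\sigma_1$.

(b) Take a ranking for $f$ from Theorem 3, and fix the nine new coordinates at the neutral values followed by $(0,1,\Delta)$. The row of $\alpha\succ_z\beta$ lies below this extension of $z$ in $\le_{\alpha\beta}$, which gives the claim.

(c) The auxiliary row lies below the row of the comparison in $\le_{\beta\gamma}$. Apply (2). ∎

## CHAPTER III. SYSTEMS OF INEQUALITIES FOR MONOTONE BOOLEAN FUNCTIONS

### § 1. Simulation of a System by a Ranking

**Definition 6.** The unknowns of a *system* over a finite set $X$ are monotone Boolean functions on the subsets of $X$. The system consists of *point conditions*, each fixing the value of one unknown at one set, and of *inequalities* of four types, required for all $S,T\subseteq X$:

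$$\begin{array}{ll}
\text{I. }\ F(S)\wedge H(S)\le G(S), & \text{II. }\ G(S)\le F(S)\vee H(S),\\[2pt]
\text{III. }\ G(S\cup T)\le F(S)\vee H(T),\quad & \text{IV. }\ F(S)\wedge H(T)\le G(S\cap T).
\end{array}$$

Subsets of $X$ are identified with Boolean words in $E^X$.

**Theorem 7.** *Fix a list of unknowns and inequalities. There is a stack $\Gamma$ with the following property. Given $X$ and the point conditions, one can construct in polynomial time a bounded number of structural comparisons on $\Gamma\times E^X$, and one comparison between 0 and 1 for each point condition, so that:*

(a) *if the system is solvable, some monotone ranking satisfies all the comparisons;*

(b) *any monotone ranking satisfying the structural comparisons yields a solution of the inequalities that meets every point condition whose comparison holds.*

**Proof.**

**1. Removal of cycles.** Replace each unknown $U$ by $U'$ on left sides and in point conditions, and by $U''$ on right sides. Introduce an unknown $U^*$ for each $U$, and two further unknowns $V,W$. Add

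$$V(S\cup T)\le U'(S)\vee U^*(T),\qquad U''(S)\wedge U^*(T)\le W(S\cap T),$$

together with $V(X)=1$ and $W(\varnothing)=0$. These two point conditions are counted as structural.

Taking $T=X\setminus S$ gives $U''\le U'$, so the functions $U'$ solve the original inequalities. Conversely, an original solution extends by $U'=U''=U$ and $U^*(T)=\neg U(X\setminus T)$, with $V$ true only at $X$ and $W$ false only at $\varnothing$.

The unknowns and inequalities can now be listed so that each inequality follows the unknowns on its left and precedes those on its right. Give the $i$th member of this list the square of positions $\{3i-2,3i-1,3i\}^2$.

**2. Layers of unknowns and inequalities.** An unknown receives a layer with a single cell in its square. A point condition on it becomes the same condition on $P$ at that cell.

For $w\in E^X$ and a monotone $F$, write

$$\begin{aligned}F^-(w)&=F(I_1(w)),& F^+(w)&=F(I_1(w)\cup I_\Delta(w)),\\ F^\Delta(w)&=F(I_\Delta(w)),& F^\circ(w)&=F(X\setminus I_\Delta(w)).\end{aligned}$$

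Then $F^-,F^+$ are nondecreasing for $\le_P$; $F^-,F^\circ,\neg F^\Delta$ are nondecreasing for $\le_Q$; and $F^+,F^\Delta,\neg F^\circ$ are nondecreasing for $\le_R$.

An inequality receives one or two layers in its square, as in the diagrams below. The coordinate $q$ grows to the right and $r$ grows upward. Each entry is a cell and shows the intended value of $P$. The left margin shows the intended $Q$ along a row, and the bottom margin the intended $R$ along a column.

$$\text{I:}\quad\begin{array}{c|cc}F^-&[F^-]&[F^-\wedge H^-]\\0&0&[H^-]\\\hline&0&H^-\end{array}
\qquad\qquad
\text{II:}\quad\begin{array}{c|cc}1&[H^-]&1\\F^-&[F^-\vee H^-]&[F^-]\\\hline&H^-&1\end{array}$$

$$\text{III:}\quad\begin{array}{c|cc}1&[F^+]&1\\\neg F^\Delta&1&\ast\\0&0&[G^+]\\\hline&F^\Delta&G^+\end{array}
\quad\text{then}\quad
\begin{array}{c|cc}H^-&\ast&[H^-]\\\hline&0&1\end{array}
\qquad \ast=G^+\wedge H^-$$

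$$\text{IV:}\quad\begin{array}{c|c}1&\ast\\0&[H^+]\\\hline&H^+\end{array}
\quad\text{then}\quad
\begin{array}{c|ccc}F^\circ&[F^-]&0&1\\G^-&0&\ast&[G^-]\\\hline&0&\neg F^\circ&1\end{array}
\qquad \ast=G^-\vee H^+$$

In III and IV the two cells marked $\ast$ have the same position. The bracketed cells are the *ports* of $F,G,H$. In I and II the entry involving both $F$ and $H$ is the port of $G$.

**3. Wires.** For each inequality, run a wire from each unknown on its left to the corresponding port, and from each remaining port to its unknown. A wire goes from a position $(q,r)$ to a position $(q',r')$ in a later square. It consists of two layers: the horizontal segment from $(q,r)$ to the *corner* $(q',r)$, followed by the vertical segment from the corner to $(q',r')$.

In the horizontal layer, prescribe $R=0$ at the first cell and $R=1$ at the last. In the vertical layer, prescribe the same for $Q$.

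Number all layers by going through the list, placing the wires that enter a member just before that member's own layers. This defines $\Gamma$.

Also prescribe all constants 0 and 1 shown in the diagrams, in entries and in margins. In the layers of III and IV the prescriptions apply to all $w$. In all other layers, called *ordinary*, they apply to Boolean $w$ only. By monotonicity, each prescription at a cell amounts to one comparison, taken at the least relevant word for the value 1 and at the greatest for 0. These are the remaining structural comparisons.

**4. Proof of (a).** Given a solution, we let $P$ depend only on the position and on $w$. It is $U^-$ at the position of an unknown $U$, and as shown at the positions in the diagrams. At a corner it equals $P$ at the start of the wire. This is unambiguous, since corners lie outside the squares and each row contains at most one position from which wires start. Elsewhere put $P=0$.

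In an ordinary layer, put $Q=0$ and $R=1$ whenever $w$ contains Δ. Then (3) holds at such words. Since Δ is least in $\le_Q$ and greatest in $\le_R$, monotonicity needs checking only on Boolean words. On those words proceed as follows.

- At the cell of an unknown, put $Q=R=P$.
- In I and II, use the diagrams.
- In a horizontal segment, let $Q$ equal the value of $P$ at the first cell throughout, and put $R=P$ at the inner cells. In a vertical segment, exchange the roles of $Q$ and $R$.

These functions are monotone and satisfy (3). At the end of a wire this uses the fact that $P$ at its start is at most $P$ at its end. That is an equality except for the ports of $G$ in I and II, where it is the inequality being simulated.

In III and IV use the diagrams for all $w$. Monotonicity was noted in step 2. Condition (3) follows by inspection from $F^\Delta\le F^+$ and $F^-\le F^\circ$, except at the cell $\ast$ of each six-cell layer. There it requires, respectively,

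$$G^+\le F^\Delta\vee H^-,\qquad F^\circ\wedge H^+\le G^- .$$

These are instances of III and IV. By Theorem 5 we have a monotone ranking, and it satisfies all the comparisons.

**5. Proof of (b).** Define each unknown as the restriction of $P$ at its cell to Boolean words. By (3), $R=0$ gives $P\le Q$ and $R=1$ gives $Q\le P$, and similarly with $Q$ and $R$ exchanged. Moreover, $P$ passes to later layers, $Q$ passes to the right, and $R$ passes upward. So a wire carries the value $P=1$ at any Boolean word from its start to its end. It remains to verify each inequality for the values of $P$ at its ports.

*Type I.* The port of $F$ supplies $Q=1$ to the port of $G$, and the port of $H$ supplies $R=1$. Together they force $P=1$.

*Type II.* If $P=1$ at the port of $G$, then $Q=1$ or $R=1$ there. The first forces $P=1$ at the port of $F$, and the second at the port of $H$.

*Type III.* By monotonicity we may assume $S\cap T=\varnothing$. Let $P(S\cup T)=1$ at the port of $G$. Let $v$ be Δ on $S$ and 0 elsewhere, and let $w$ be Δ on $S$, 1 on $T$, and 0 elsewhere.

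At the cell to the left of $\ast$ we have $R(v)=1$ or $Q(v)=1$. In the first case $P(v)=1$ at the port of $F$. As $v\le_PS$, we get $P(S)=1$ there.

In the second case $Q(w)=1$ at $\ast$, since $v\le_Qw$. Also $R(w)=1$ there, because $R(S\cup T)=1$ at the port of $G$ and $S\cup T\le_Rw$. Hence $P(w)=1$ at $\ast$, and in the second layer $Q(w)=1$ at $\ast$. Since $w\le_QT$, we obtain $Q(T)=1$, and so $P(T)=1$, at the port of $H$.

*Type IV.* We may assume $S\cup T=X$. Let $P(S)=1$ at the port of $F$ and $P(T)=1$ at the port of $H$. Let $v$ be 1 on $S$ and Δ elsewhere. Let $w$ be 1 on $S\cap T$, Δ on $T\setminus S$, and 0 on $S\setminus T$.

As $T\le_Rw$, the first layer gives $P(w)=1$ at $\ast$. In the second layer, $S\le_Pv$ gives $Q(v)=1$ along the top row. The cell above $\ast$ has $P=0$, so $R(v)=0$ there. Since $w\le_Rv$, we have $R(w)=0$ at $\ast$, and therefore $Q(w)=1$. Finally $w\le_QS\cap T$, so $P(S\cap T)=1$ at the port of $G$. ∎

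### § 2. A Hard System with Few Point Conditions

A *succinct graph* is given by a Boolean circuit deciding whether two binary words of a given length are adjacent. Deciding whether such a graph is 3-colourable is NEXP-complete [8].

**Theorem 8.** *There is a fixed list of unknowns and inequalities with the following property. From a succinct graph one can construct in polynomial time a set $X$, a positive integer $k=O(\log|X|)$, a bounded number of heavy point conditions, and $8k$ light point conditions, so that:*

(a) *if the graph is 3-colourable, the system is solvable;*

(b) *otherwise, every solution of the inequalities that meets the heavy conditions violates more than $k/4$ light ones.*

**Proof.**

**1. Edges as empty intersections.** Convert the circuit into a 3-CNF $\psi$ in variables $\xi_1,\dots,\xi_d$, $d\ge2$. These include tuples $u$ and $v$, and $(a,b)$ is an edge exactly when $\psi$ has a satisfying assignment with $u=a$, $v=b$. Let $X_0$ have one element for each of the following quadruples:

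- $(1,\neg\ell_1,\neg\ell_2,\neg\ell_3)$ for each clause $\ell_1\vee\ell_2\vee\ell_3$;
- $(1,\ell,\neg\ell,1)$ and $(1,\ell,1,\neg\ell)$ for each of the $2d$ literals $\ell$;
- $(u_i,\neg u_i,1,1)$ and $(\neg u_i,u_i,1,1)$ for each $i$; these form the set $Y$;
- $(u_i,\neg v_i,1,1)$ and $(\neg u_i,v_i,1,1)$ for each $i$; these form the set $Y'$.

Number the entries $0,1,2,3$. Let $\lambda_j(\xi)\subseteq X_0$ consist of the elements whose $j$th entry is true under the assignment $\xi$. The set $\lambda_0(\xi)$ depends only on $u$, and we write $\lambda_0(a)$ when $u=a$. By construction,

$$(\lambda_0(a)\cup Y')\cap(\lambda_0(b)\cup Y)\cap\lambda_1(\xi^1)\cap\lambda_2(\xi^2)\cap\lambda_3(\xi^3)\tag{4}$$

is empty exactly when $\xi^1=\xi^2=\xi^3$ is a satisfying assignment with $u=a$, $v=b$.

**2. Generation of all the sets $\lambda_j(\xi)$.** Put $k=\lceil8\ln d\rceil$. Choose binary words $\tau_1,\dots,\tau_d$ of length $k$ with pairwise distances greater than $k/4$. Gilbert's greedy procedure [5] does this in polynomial time: $2^k$ is polynomial in $d$, and by Hoeffding's inequality a ball of radius $k/4$ occupies at most a fraction $e^{-k/8}\le1/d$ of the cube.

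Let $X=X_0\sqcup\{1,\dots,k\}$. For $1\le t\le k$, let $M_{jt}$ consist of $t$ and of those elements of $X_0$ whose $j$th entry is a literal of a variable $\xi_i$ with $\tau_i(t)=1$.

The monotone function *generated* by a family of sets is true exactly on their supersets. Write $F\sqcap H$ for the function generated by the sets $S\cap T$ with $F(S)=H(T)=1$. An inequality with a formula in $\wedge,\sqcap$ on the left and a disjunction on the right splits into inequalities of types I, II, IV when its subformulas are named by new unknowns.

For $j=0,1,2,3$ impose

$$(U_j\wedge A_j)\sqcap(U_j\wedge A'_j)\le U_j\vee B.\tag{5}$$

The heavy conditions are $B(X_0)=0$ and $U_j(\lambda_j(\xi))=1$ for the two constant assignments $\xi$. The light conditions are

$$A_j(M_{jt})=1,\qquad A'_j(X\setminus M_{jt})=1\qquad(1\le t\le k).\tag{6}$$

All of these can be satisfied with $U_j$ generated by the sets $\lambda_j(\xi)$. Indeed, generate $A_j$ and $A'_j$ by the sets in (6), and let $B(S)=1$ exactly when $S\not\subseteq X_0$. The left side of (5) is generated by the sets

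$$(\lambda_j(\xi)\cup M_{jt})\cap\bigl(\lambda_j(\xi')\cup(X\setminus M_{jt'})\bigr).\tag{7}$$

If $t\ne t'$, this set contains $t$, so $B$ is true on it. If $t=t'$, it equals $\lambda_j(\xi'')$, where $\xi''_i=\xi'_i$ for $\tau_i(t)=1$ and $\xi''_i=\xi_i$ otherwise. Thus (5) holds.

Conversely, suppose that (5) and the heavy conditions hold, and that at most $k/4$ light conditions fail. We claim that

$$U_j(\lambda_j(\xi))=1\quad\text{for all }j\text{ and }\xi.\tag{8}$$

Fix $j$, and call $t$ good if both conditions (6) hold. For good $t=t'$, the set (7) lies in $X_0$, where $B$ vanishes. By (5), the assignments satisfying (8) are therefore closed under $(\xi,\xi')\mapsto\xi''$. They include the two constant assignments. By induction on $s$, they include every assignment in which $\xi_i$ is a function of $(\tau_i(t_1),\dots,\tau_i(t_s))$, for good $t_1,\dots,t_s$. The good coordinates distinguish all the words $\tau_i$, so (8) follows.

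**3. The colouring.** Add the inequalities

$$U_0\le K_1\vee K_2\vee K_3,$$

$$(K_i\wedge Z')\sqcap(K_i\wedge Z)\sqcap U_1\sqcap U_2\sqcap U_3\le O\qquad(i=1,2,3),$$

and the heavy conditions $Z(Y)=Z'(Y')=1$ and $O(\varnothing)=0$.

Given a proper colouring, use the solution from step 2. Generate $K_i$ by the sets $\lambda_0(a)$ with $a$ of colour $i$, generate $Z$ by $Y$ and $Z'$ by $Y'$, and let $O$ be false only at $\varnothing$. The inequalities hold because (4) is nonempty when $a$ and $b$ have the same colour. This proves (a).

If a solution meets the heavy conditions and violates at most $k/4$ light ones, (8) lets us give each vertex $a$ a colour $i$ with $K_i(\lambda_0(a))=1$. An edge with both ends of one colour would give an empty set (4), and hence $O(\varnothing)=1$. So the colouring is proper, which proves (b). ∎

## CHAPTER IV. THE COMPLEXITY OF OPTIMAL CORRECTION

### § 1. Interpolation

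Apply Theorems 8, 7 and 6, in this order, to a succinct graph. We obtain labelled rows of length $n=|X|+O(1)$. The $8k$ rows coming from light conditions are called light, and all have label 1. The others, including the auxiliary rows, are called heavy. Their number is at most an absolute constant $h$. The rows have two properties.

1°. *If the graph is 3-colourable, an admissible corrector agrees with all the rows.* Theorems 8(a) and 7(a) give a ranking on $\Gamma\times E^X$. Theorems 5 and 4 extend it to all words, and Theorem 6(a) gives the corrector.

2°. *Otherwise, any $f\in\sigma_2$ agreeing with the heavy rows disagrees with more than $k/4$ light rows.* Restrict the ranking from Theorem 6(b) to $\Gamma\times E^X$, and apply Theorems 7(b) and 8(b).

**Theorem 9.** *It is NEXP-complete to decide whether a list of rows with labels in $E$ agrees with some admissible corrector. The same holds for the class $\sigma_2$.*

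**Proof.** Hardness follows from 1° and 2°. For membership, guess the $3^n$ values of $f$ and check them. ∎

### § 2. Optimization

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds for each fixed rational $\rho$ with $0<\rho<1$. Given a control table and a rational $\theta$, it is NEXP-hard to distinguish*

$$\varphi^*_\rho\ge\theta\qquad\text{from}\qquad\varphi^*_\rho\le\theta-c\min(\rho,1-\rho),$$

*even when $m\le C\log n$. Deciding whether $\varphi^*_\rho\ge\theta$ is NEXP-complete.*

**Proof.** Membership in NEXP is shown as in Theorem 9. For hardness, form a control table from the rows of § 1.

- Take each light row once, with true answer 1.
- Take each heavy row with a Boolean label $(h+1)k$ times, with its label as the true answer.
- Take the row of each comparison $\Delta\succ\beta$ exactly $k$ times, with true answer $1-\beta$.

Then $m\le(h^2+h+8)k=O(\log n)$. Let $\theta m$ be the total reward obtained by answering every row with its label. If the graph is 3-colourable, $\varphi^*_\rho\ge\theta$ by 1°.

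Otherwise let $f\in\sigma_2$, and compare its total reward with $\theta m$. Each disagreement with a Boolean label loses at least $1-\rho$. The rows labelled Δ can together gain at most $(1-\rho)hk$. So if $f$ disagrees with a heavy Boolean row, its net loss is at least $(1-\rho)k$.

Suppose that $f$ agrees with all heavy Boolean rows. By Theorem 6(c), it refuses or errs on every row labelled Δ, and gains nothing. If it errs on one of them, it loses at least $\rho k$. If it refuses on all of them, then by 2° it loses more than $(1-\rho)k/4$ on the light rows.

In every case the loss is at least $k\min(\rho,1-\rho)/4$. We may take $c=1/(4(h^2+h+8))$. ∎

**Corollary.** *For fixed rational $0<\rho<1$, no polynomial algorithm finds, for every control table, the values on that table of an admissible corrector with quality greater than $\varphi^*_\rho-c\min(\rho,1-\rho)$.*

Such values would distinguish the two cases of Theorem 10. This would give $\mathrm{P}=\mathrm{NEXP}$, contrary to the time hierarchy theorem.

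The logarithmic number of rows is also of the least possible order. Admissibility is preserved when variables are identified or fictitious variables are added, so equal columns of a table can be merged. At most $3^m$ columns remain. For $m=o(\log n)$ the problem is thus solvable in nondeterministic time $2^{n^{o(1)}}$, and by the nondeterministic time hierarchy theorem it is not NEXP-hard.
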